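# Nearly Tight Computational Limits for Multi-unit Online Matching and Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract:** For online matching with independent queries and $k$ units of each resource, Jiang, Ma and Zhang found the best guarantee relative to the LP relaxation. It loses a $\Theta(1/\sqrt k)$ fraction of the benchmark. The same guarantee holds against the optimal online policy, but their tightness proof does not apply to that benchmark. We show that polynomial-time algorithms can nevertheless barely improve on it. When $k$ is part of the input, approximating the optimal online value within $1-k^{-1/2-\delta}$ is PSPACE-hard for every $\delta>0$, even with 0/1 rewards. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm improves the loss $1/\sqrt k$ by more than a polylogarithmic factor.

For fixed $k$ the answer is different. We give a randomized algorithm with loss $O(\sqrt{\log k}/k)$ whose running time is a polynomial of degree $O(k^7)$. It also covers online assignment to many knapsacks when each size is at most a $1/k$ fraction of capacity. This is optimal up to a factor $O(\sqrt{\log k})$, because for an absolute constant $c>0$ and every fixed $k$, approximating the optimal online value within $1-c/k$ is NP-hard.

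## 1. Introduction

An advertising platform, a retailer or a clinic often has to commit limited resources to requests before it knows which requests will follow. Given a probabilistic forecast, the best way to do so is described by a dynamic program. That program has exponentially many states, so one settles for an approximation. We ask how good the approximation can be when every resource is large compared with a single request. We consider two standard models.

**Online matching.** There are $m$ resources with $k$ units each. Queries arrive in sequence, and each reveals a reward for every resource. A query is immediately given one unit of one resource, or is turned away.

**Online assignment.** Each resource is a knapsack. A query reveals a reward and a size for every resource, and no size exceeds a $1/k$ fraction of the capacity.

For online matching, Alaei et al. (2012), building on Alaei (2011), earn a $1-1/\sqrt{k+3}$ fraction of the LP relaxation. Jiang, Ma and Zhang (2022) determined the best possible fraction $\gamma_k^*$, which is $1-\Theta(1/\sqrt k)$. For online assignment, Alaei et al. (2013) earn a $1-1/\sqrt k$ fraction.

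### 1.1 Scope of this Paper

We work in the model of Jiang et al. (2022). Queries are independent, their distributions are known and may differ, and their order is fixed.

Our benchmark is the *optimal online policy*. An algorithm has *loss* $\varepsilon$ if, on every instance, it earns in expectation at least $1-\varepsilon$ times as much as that policy. Approximating this benchmark is one of the two purposes that Jiang et al. give for their results. They note that $\gamma_k^*$ is the limit of what can be proved through the LP relaxation.

That limit could be an artifact of the relaxation, since an algorithm with unlimited time has loss zero. We study how far any efficient algorithm can go beyond it.

### 1.2 Contribution of this Paper

**When $k$ is part of the input.** The exponent $1/2$ cannot be improved. For every $\delta>0$, a polynomial-time algorithm with loss $k^{-1/2-\delta}$ would imply $\mathsf{PSPACE}=\mathsf{BPP}$. Under the randomized Exponential Time Hypothesis (ETH), even loss $1/(\sqrt k\log^C k)$ is out of reach, for an absolute constant $C$. Both statements hold for online matching with 0/1 rewards (Theorem 1).

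**When $k$ is fixed.** The exponent improves to 1. We give an algorithm for online assignment with loss $O(\sqrt{\log k}/k)$ that runs in polynomial time for each fixed $k$ (Theorem 2). To our knowledge, no loss $o(1/\sqrt k)$ was known for general instances, even for matching. For some constant $c>0$, loss $c/k$ is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 3).

**Table 1.** Loss relative to the optimal online policy.

| Running time | Existing guarantee | Our guarantee | We rule out | Assuming |
|---|---|---|---|---|
| Polynomial, $k$ in the input | $O(1/\sqrt k)$ | – | $k^{-1/2-\delta}$ | $\mathsf{PSPACE}\ne\mathsf{BPP}$ |
| Polynomial, $k$ in the input | $O(1/\sqrt k)$ | – | $1/(\sqrt k\log^Ck)$ | randomized ETH |
| Polynomial for each fixed $k$ | $O(1/\sqrt k)$ | $O(\sqrt{\log k}/k)$ | $c/k$ | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |

**Significance of the two regimes.** The algorithm of Jiang et al. routes queries at random, without looking at inventories. Under randomized ETH, Theorem 1 shows that re-solving, stronger relaxations and all other polynomial-time methods can improve its worst-case loss by at most a polylogarithmic factor.

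Theorem 2 escapes this bound by spending time exponential in a power of $k$, so it is not meant for practical use. Theorem 1 also shows that, under the same hypothesis, some such dependence is necessary.

### 1.3 Roadmap

Section 2 gives the model, the ideas and related work. Section 3 treats $k$ as part of the input, and Section 4 treats fixed $k$. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Problem Formulation, New Techniques

### 2.1 Problem Formulation for Online Assignment

We scale each of the $m$ resources to have capacity $k$. Query $t=1,\dots,T$ reveals rewards $r_{tj}\ge0$ and sizes $d_{tj}\in(0,1]$ for $j=1,\dots,m$. These are drawn jointly from an explicitly listed finite distribution, independently across $t$. Serving query $t$ by resource $j$ earns $r_{tj}$ and uses $d_{tj}$ of its capacity. Each query is served by at most one resource, and capacities may never be exceeded.

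For an instance $\mathcal H$, let $|\mathcal H|$ be its encoding length. Let $\mathrm{DP}(\mathcal H)$ be the largest expected reward of an online policy.

**Special cases.** Online matching has $d_{tj}\equiv1$. It is *unweighted* if all rewards are 0 or 1. In that case a query is described by the set of resources with which it is *compatible*.

**Note about complexity.** Algorithms may be randomized. The randomized ETH says that no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$ (see Impagliazzo and Paturi 2001). Our hard instances have $T\ge k$, so an algorithm polynomial in $|\mathcal H|$ may spend time polynomial in $k$.

### 2.2 New Techniques for the Lower Bound

On unweighted instances, rounding a fractional policy costs only $O(1)$ units per resource (Lemma 5). A hardness gap of nearly $\sqrt k$ units therefore cannot come from integrality. Moreover, each independent query moves only one unit. We deal with these obstacles in three steps.

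1. We start from the interactive proof for $\mathsf{PSPACE}$ of Shamir (1992), in the form given by Shen (1992). If the verifier may re-read its old coins, it needs only polynomially many memory states. The prover then moves a token through a small graph whose arcs are opened by coins. Splitting the token does not help the prover.
2. We obtain each coin from a demand fluctuation. When $2k-1$ queries choose at random between two resources, one resource fills up and the other typically keeps about $\sqrt k$ units. That surplus can open many arcs, at many different times.
3. We represent the token by a batch of excess queries. The batch displaces later queries along open arcs. If it reaches the end of the graph, none of the excess is lost.

**Comparison to Papadimitriou et al. (2021).** They proved that, with unit capacities, the optimal online value is PSPACE-hard to approximate within some constant. Their reduction encodes a truth value by the choice of a single unit. With capacity $k$ this idea gives a gap of order $1/k$, and we use it that way in Theorem 3. Theorem 1 needs the different construction above.

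### 2.3 New Techniques for Fixed $k$

We approximate the best *fractional online* policy and then round it. The fractional problem is convex, but it has a variable for every history.

We run the method of Frank and Wolfe (1956) on this problem and evaluate each iterate by simulating the previous ones. Each iteration multiplies the running time by a polynomial, so the number of iterations must depend on $k$ alone. Two devices ensure this. A reserve of two units per resource removes the dependence on the range of the rewards. A congestion price removes the dependence on how many queries can use a resource.

**Comparison to Cetin et al. (2025).** The idea of evaluating a gradient method recursively on the scenario tree appears in their work. They obtain additive error $\varepsilon T$ for normalized packing problems with general correlations, and treat matching in graphs of bounded degree. We need a multiplicative error close to $1/k$, with arbitrary rewards and degrees. We use independence to obtain it.

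**Comparison to online discrepancy.** Our rounding step is assembled from known ideas. Bit-by-bit rounding is classical (Lovász et al. 1986). Walks that preserve a Gaussian law were used for online balancing by Liu et al. (2022). Kulkarni et al. (2024) showed that online signings with subgaussian sums exist. We recall the efficient construction from three coupled walks from Aden-Ali (2026), and we include a full proof of the version we need.

### 2.4 Further Related Work

**Approximating the optimal online policy.** For unit capacities, a line of work starting with Papadimitriou et al. (2021) beats the ratio $1/2$. For example, Braverman et al. (2025) obtain $0.678$. Anari et al. (2019) give an approximation scheme for selection under laminar constraints of constant depth. For divisible items, Oliveira et al. (2026) reduce counting knapsack solutions to computing the optimal online policy exactly.

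**Regret.** For a fixed set of query types with stationary probabilities, the additive loss can be bounded independently of the capacities (Vera and Banerjee 2021). Such bounds depend on the instance, whereas ours are worst-case bounds in $k$ alone.

## 3. Lower Bounds when $k$ is Part of the Input

### 3.1 The Path Game

Our intermediate problem is a game against nature in the sense of Papadimitriou (1985).

**Definition 1 (Path Game).** A directed multigraph has layers $V_0,\dots,V_L$, where $V_0$ is a single vertex. For $\ell=1,\dots,L$, a nonempty set $E_\ell$ of arcs leads from $V_{\ell-1}$ to $V_\ell$. Each arc $e$ has a label $c(e)\in\{0,1\}$.

There are independent uniform bits $b_i$, and each step $\ell$ has an index $i(\ell)$. An index may be used in many steps. In step $\ell$ the player is shown $b_{i(\ell)}$, and an arc $e\in E_\ell$ is *open* if $c(e)=b_{i(\ell)}$.

The player starts at $V_0$. In each step she either follows an open arc or loses. She wins on reaching $V_L$.

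Let $\mathrm{val}$ be the largest winning probability and $M$ the number of arcs. We discard unused bits, so there are at most $M$ bits.

**Lemma 1.** *A quantified Boolean formula in prenex conjunctive normal form can be converted in polynomial time into a path game with $\mathrm{val}=1$ if the formula is true, and $\mathrm{val}\le1/2$ if it is false.*

The proof is in Appendix A.1.

### 3.2 The Matching Instance and Interpretation

Fix a path game and integers $1\le q\le k$. We build an unweighted instance $\mathcal H$ in which every resource has $k$ units.

Each bit $i$ has two resources $A_i^0,A_i^1$, called *reservoirs*. Each arc $e$ has two resources $G_e^0,G_e^1$, and we write $G_e$ for $G_e^{c(e)}$. There are at most $4M$ resources.

**Definition 2 (Arrival Sequence).** First, each $G_e^c$ receives $k-q$ *padding queries* compatible only with it. Then the following queries arrive for $\ell=1,\dots,L$, where $i=i(\ell)$.

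1. If bit $i$ has not been used before, $2k-1$ *coin queries* arrive. Each is compatible only with $A_i^0$ or only with $A_i^1$, independently and with equal probability.
2. For each $e\in E_\ell$ and $c\in\{0,1\}$, there are $q$ *gate queries* compatible with $A_i^c$ and $G_e^c$.
3. If $\ell=1$, there is one group of $q$ *token queries*, compatible with $G_e$ for every $e\in E_1$. If $\ell>1$, there is a group of $q$ token queries for each $f\in E_{\ell-1}$. These are compatible with $G_f^0$, with $G_f^1$, and with $G_e$ for every arc $e$ leaving the head of $f$.

Only the coin queries are random. Exactly one reservoir of bit $i$ is requested by fewer than $k$ of them. Let $b_i$ be its superscript, and let $k-s_i$ be the number of its requests. The $b_i$ are independent uniform bits, and $s_i\ge1$. Define
$$B=(\text{number of non-coin queries})+\sum_i\mathbb E[2k-s_i],$$
which can be computed in time polynomial in $M$ and $k$.

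**Remarks about Definition 2.**

1. If the surplus $s_i$ is large, reservoir $A_i^{b_i}$ absorbs all its gate queries, so $G_e^{b_i}$ keeps $q$ free units. The other reservoir is full, so its gate queries fill $G_e^{1-b_i}$. Thus $G_e$ has room exactly when $e$ is open.
2. The pair $G_f^0,G_f^1$ has $q$ free units whether or not $f$ is open. This is just enough for the group of $f$. Each earlier token query placed in $G_f$ pushes one member of that group into the next layer.

**Lemma 2.** *The instance satisfies*
$$B-q(1-\mathrm{val})-\frac{q^2M^2}{\sqrt k}\ \le\ \mathrm{DP}(\mathcal H)\ \le\ B-q(1-\mathrm{val}).$$

The proof is in Appendix A.2.

### 3.3 Hardness of Approximation

In Lemma 2 the signal is linear in $q$, and the error is quadratic. We can therefore take $q$ of order $\sqrt k/M^2$. The total reward is at most $4Mk$, so the relative gap has order $1/(M^3\sqrt k)$. Taking $k$ much larger than $M$ gives our main result, proved in Appendix A.3.

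**Theorem 1.** *Consider unweighted online matching with independent queries and $k$ units of every resource, where $k$ is part of the input. Each loss below is required only for all sufficiently large $k$.*

*(i) For every $\delta>0$, approximating $\mathrm{DP}(\mathcal H)$ within a factor $1-k^{-1/2-\delta}$ is PSPACE-hard. No polynomial-time online algorithm has loss $k^{-1/2-\delta}$ unless $\mathsf{PSPACE}=\mathsf{BPP}$.*

*(ii) There is a constant $C$ such that, under randomized ETH, no polynomial-time online algorithm has loss $1/(\sqrt k\,(\log_2k)^C)$.*

*(iii) For every $\delta>0$ there is $c>0$ such that, under randomized ETH, no online algorithm with running time $|\mathcal H|^{O(k^c)}$ has loss $k^{-1/2-\delta}$.*

## 4. Results for Fixed $k$

We now allow arbitrary rewards and sizes in $(0,1]$. In the running time of our algorithm, arithmetic operations, exponentials, and draws of uniform or Gaussian variables have unit cost.

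### 4.1 Algorithm and Interpretation

Set $\beta=17\sqrt{\ln k}$ and $\kappa=k-4-\beta$. We assume $\kappa>0$, since Theorem 2 is vacuous otherwise.

**Backups.** Solve the usual LP relaxation with each capacity reduced from $k$ to $1/k$:
$$\max\ \sum_{t,j}\mathbb E[r_{tj}x_{tj}]\quad\text{s.t.}\quad\sum_t\mathbb E[d_{tj}x_{tj}]\le\frac1k\ \ \forall j,\qquad\sum_jx_{tj}\le1\ \ \forall t,\qquad x\ge0.\tag{1}$$
Here $x_{tj}$ is a function of the realization of query $t$. Let $x^\circ$ be an optimal solution, and let $w_j\ge0$ be optimal dual prices for the capacity constraints. Define
$$W=\sum_jw_j,\qquad u_t=\max_j\,(r_{tj}-w_jd_{tj})^+,\qquad\rho_{tj}=(r_{tj}-u_t)^+.$$

Route query $t$ to resource $j$ with probability $x^\circ_{tj}$. We say that the query *has a backup* at $j$ if it is routed there and the earlier queries routed there have total size at most 1.

**Lemma 3.** *We have $\rho_{tj}\le w_jd_{tj}$ and $W\le2k\,\mathrm{DP}(\mathcal H)$. The queries with a backup at $j$ have total size at most 2. Serving query $t$ at its backup earns at least $u_t$, and*
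$$\mathbb E\big[u_t\mathbf 1\{t\text{ has a backup}\}\big]\ge(1-1/k)\,\mathbb E[u_t].$$

The backups secure the part $u_t$ of each reward. It remains to collect the *net rewards* $\rho_{tj}$, whose densities are bounded by the prices $w_j$.

**The fractional policy.** A *fractional policy* chooses $x_{tj}\ge0$ with $\sum_jx_{tj}\le1$, using the queries and its own random choices up to time $t$. Its load on resource $j$ is $y_j(x)=\sum_td_{tj}x_{tj}$. We replace the capacity constraints by a penalty:
$$\varphi(y)=\int_0^y\min\{1,(z-\kappa)^+\}\,dz,\qquad\Phi(x)=\mathbb E\Big[\sum_{t,j}\rho_{tj}x_{tj}-\sum_jw_j\varphi(y_j(x))\Big].$$

Let $K$ be the least power of two with $K\ge k$. Set $\eta=K^{-4}$, $N=K^7$ and $S=T^2k^4$.

**Algorithm 1 (Fractional policy).** Let $x^0=0$. When query $t$ arrives, perform the following *passes* $n=0,\dots,N-1$.

1. Simulate $S$ independent continuations of the policy $x^n$. Each copies the current state of passes $0,\dots,n-1$ and runs them on fresh queries $t+1,\dots,T$ with fresh randomness. Let $\hat\pi_{tj}$ be the sample mean of $\varphi'(y_j(x^n))$.
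2. Let $y_j^{t-1}=\sum_{\tau<t}d_{\tau j}z^n_{\tau j}$ be the load created so far by this pass. Give resource $j$ the score
$$\rho_{tj}-w_jd_{tj}\big(\hat\pi_{tj}+4\eta\,y_j^{t-1}\big).$$
Let $z_t^n$ be the indicator vector of a resource with the highest score, or $0$ if no score is positive.
3. Set $x_t^{n+1}=(1-\eta)x_t^n+\eta z_t^n$.

Output $\bar x_t=\frac1N\sum_{n=0}^{N-1}x_t^n$.

Each pass is a bid-price policy. The term $\hat\pi_{tj}$ forecasts scarcity under the current iterate. The term $4\eta y_j^{t-1}$ keeps the pass from overloading a resource that the forecast considers cheap.

**Algorithm 2 (Final policy).** When query $t$ arrives, do the following.

1. Compute $\bar x_t$ by Algorithm 1. Round it by Lemma 5 below, obtaining at most one *proposed* resource $j$.
2. Serve the query at $j$ if $\rho_{tj}>0$ and the total size served at $j$ through this step stays at most $k-2$.
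3. If the query was not served in Step 2, serve it at its backup, if it has one.

Algorithm 2 is feasible by Lemma 3. Algorithm 1 and the routing of backups never look at the outcome of the rounding.

### 4.2 Guarantee and Near-tightness

The analysis uses two lemmas, proved in Appendices B.2 and B.3.

**Lemma 4.** *Let $x^*$ be a fractional policy that depends only on the queries and always has $y_j(x^*)\le\kappa$ for all $j$. Then*
$$\Phi(\bar x)\ge\sum_{t,j}\mathbb E[\rho_{tj}x^*_{tj}]-\frac{6W}{k^2}.$$
*Algorithm 1 runs in time $(k|\mathcal H|)^{O(k^7)}$, and its outputs have $O(k^7\log k)$ binary digits.*

**Lemma 5.** *Fix any sequence of sizes $d_t\in(0,1]^m$ and vectors $x_t\ge0$ with $\sum_jx_{tj}\le1$, where each $x_{tj}$ is a multiple of $2^{-h}$. There is an online procedure, polynomial in $m,T,h$, that picks $X_t\in\{0,1\}^m$ with $\sum_jX_{tj}\le1$ and $\mathbb E[X_t]=x_t$, such that for all $j$ and $z\ge0$,*
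$$\Pr\Big[\sum_td_{tj}(X_{tj}-x_{tj})\ge z\Big]\le e^{-z^2/144}.$$

Together they give the following guarantee, proved in Appendix B.4.

**Theorem 2.** *For online assignment with independent queries, capacities $k$ and sizes at most 1, Algorithm 2 runs in time $(k|\mathcal H|)^{O(k^7)}$ and has expected reward at least*
$$\Big(1-\frac{28+17\sqrt{\ln k}}{k}\Big)\,\mathrm{DP}(\mathcal H).$$

The loss cannot be reduced by more than a factor $O(\sqrt{\log k})$, as we show in Appendix B.5.

**Theorem 3.** *There is a constant $c>0$ such that, for every fixed $k\ge1$, approximating $\mathrm{DP}(\mathcal H)$ within $1-c/k$ is NP-hard for unweighted online matching with $k$ units of every resource. No polynomial-time online algorithm has loss $c/k$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

## 5. Concluding Remarks

Under standard complexity assumptions, we have determined the exponent of $k$ in the best loss against the optimal online policy. It is $1/2$ for algorithms that are polynomial in the whole input, which is the exponent attained by Jiang et al. (2022). It is 1 when the degree of the polynomial may depend on $k$.

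Two gaps remain. We do not know whether an algorithm polynomial in the whole input can have loss $o(1/\sqrt k)$. We also do not know whether the factor $\sqrt{\log k}$ in Theorem 2 is needed.

# Appendix: Proofs of Lemmas and Theorems

## A. Proofs in Section 3

### A.1 Proof of Lemma 1

**Bounding occurrences.** Replace the occurrences of each variable $x$ by fresh variables $x^{(1)},\dots,x^{(p)}$, quantified existentially and innermost. Add the implications $x\Rightarrow x^{(1)}\Rightarrow\dots\Rightarrow x^{(p)}\Rightarrow x$ as clauses. The truth value is unchanged, and every variable now occurs at most three times. Write the result as $Q_1x_1\cdots Q_nx_n\,\psi$.

**The protocol.** We follow Shen (1992). Let $R=n(n+3)/2$, and let $\mathbb F$ be a field with $2^h$ elements, where $6R\le2^h<12R$. Reading a negated literal $\neg x$ as $1-x$, define
$$P_R=\prod_{\text{clauses }C}\Big(1-\prod_{\lambda\in C}(1-\lambda)\Big).$$

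Let $O_1,\dots,O_R$ be the list of operators
$$Q_1,\Lambda_1,\ \ Q_2,\Lambda_1,\Lambda_2,\ \ \dots,\ \ Q_n,\Lambda_1,\dots,\Lambda_n,$$
and put $P_{r-1}=O_rP_r$. An operator with subscript $i$ views its argument as a polynomial $y$ in $x_i$ and returns:

- $y(0)y(1)$, for a universal quantifier;
- $1-(1-y(0))(1-y(1))$, for an existential quantifier;
- $(1-x_i)y(0)+x_iy(1)$, for $\Lambda_i$.

The operators $\Lambda_i$ do not change values at Boolean points, so the constant $P_0$ is the truth value of the formula.

Every $P_r$ has degree at most 3 in each variable. This holds for $P_R$ by the bound on occurrences. The $\Lambda_i$ do not raise degrees, and quantifiers are applied only to multilinear polynomials.

The protocol keeps a claim $a\in\mathbb F$, initially 1. In round $r$, where $O_r$ has subscript $i$, the following happens.

1. The player names a univariate polynomial $y$ of degree at most 3.
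2. She loses unless $O_ry=a$. For $\Lambda_i$, this check uses the current value of $x_i$.
3. A fresh uniform $\xi_r\in\mathbb F$ becomes the current value of $x_i$, and the claim becomes $y(\xi_r)$.

After round $R$, she wins if the claim equals $P_R$ at the current point.

If the formula is true, she wins surely by always naming the restriction of $P_r$ to $x_i$ at the current point. If it is false, the initial claim is wrong. While the claim is wrong, any $y$ that passes the check differs from that restriction, so the two agree at no more than three points. The claim thus ever becomes right with probability at most $3R/|\mathbb F|\le1/2$.

**The graph.** Each $\xi_r$ consists of $h$ bits of the game, and there is one extra dummy bit. A vertex records the contents of eight registers over $\mathbb F$: the claim, the four coefficients of $y$, an input register and two running products. Every layer after $V_0$ has a vertex for each of the $|\mathbb F|^8$ contents.

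At any point in the protocol, the current value of $x_i$ is $\xi_r$ for an index $r$ that does not depend on the play. It can therefore be loaded into the input register in $h$ steps. In these steps each vertex has one arc of each label, leading to the updated contents.

Naming $y$ is a step that reads the dummy bit and offers arcs of both labels for every choice of $y$. A check is a step that reads the dummy bit and gives arcs of both labels only to the vertices that pass. The final value of $P_R$ is computed one literal at a time, using the running products.

The bits of $\xi_r$ are first read after the polynomial of round $r$ is named. Hence the game has the same value as the protocol. It has $O(h(R+|\psi|))$ layers of polynomial size. ∎

### A.2 Proof of Lemma 2

We use one property of unweighted instances.

**Claim 1.** *In any state, one extra unit of a resource raises the optimal value-to-go by at least 0 and at most 1. Hence serving a query at a compatible resource with room is never worse than rejecting it.*

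*Proof.* The extra unit can be ignored. Conversely, a policy without it can imitate a policy that has it, and needs to skip at most one assignment. ∎

Define the *ideal model* by making the capacity of $A_i^{b_i}$ unlimited immediately after the coin queries of bit $i$. Its optimal value is at least $\mathrm{DP}(\mathcal H)$, and Claim 1 holds in it with the same proof. We show that its optimal value is $B-q(1-\mathrm{val})$.

**Structure of an optimal policy.** Each group of token queries is deterministic, so we may treat it as one decision. The following actions are optimal whenever they are available.

(a) Serve a padding or coin query. This follows from Claim 1.

(b) Send a gate query to its reservoir if that reservoir is unlimited. This earns 1 and uses nothing.

(c) Send a gate query to $G_e^c$ if its reservoir is full. This follows from Claim 1.

(d) Use the group of $f$ to fill the free units of $G_f^0$ and $G_f^1$ before sending any member elsewhere. No later query is compatible with these two resources, so moving a member to such a unit loses nothing.

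By backward induction, some optimal policy obeys (a)–(d). Fix one.

Under this policy, each $G_e^c$ has $q$ free units after the padding. Exactly $2k-s_i$ coin queries of bit $i$ are served, and $A_i^{1-b_i}$ becomes full. All gate queries are served. After the gate queries of an arc $e\in E_\ell$, with $i=i(\ell)$, resource $G_e^{b_i}$ has $q$ free units and $G_e^{1-b_i}$ has none. So a token query can be placed in $G_e$ only if $e$ is open.

**Tokens.** Number the $q$ token queries of step 1 and call them tokens. Suppose that $n_f$ tokens are placed in $G_f$ in step $\ell-1$. By (d), exactly $q-n_f$ members of the group of $f$ are served in $G_f^0$ or $G_f^1$. Let the other $n_f$ members inherit the numbers of those tokens. Each of them is either rejected or placed in $G_e$ for an open arc $e$ leaving the head of $f$.

Every token therefore traces a play of the path game. The number of rejected non-coin queries equals the number of tokens that lose.

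A token's move in step $\ell$ depends only on the coin queries of the bits shown so far. These queries are independent of the unseen bits, and a player could sample them herself given the bits she has seen. So each token wins with probability at most $\mathrm{val}$, and the ideal value is at most $B-q(1-\mathrm{val})$. This proves the upper bound.

An open arc has room for all $q$ tokens. Sending all of them along an optimal strategy therefore attains $B-q(1-\mathrm{val})$ in the ideal model.

**Returning to $\mathcal H$.** Run this last policy in $\mathcal H$, and reject any gate query that it sends to a reservoir with no room. Let $M_i$ be the number of arcs in steps that read bit $i$. We lose $\sum_i(qM_i-s_i)^+$ queries. For every $s\ge1$,
$$\Pr[s_i=s]=2\Pr[\mathrm{Bin}(2k-1,\tfrac12)=k-s]\le2\binom{2k}{k}4^{-k}\le\frac2{\sqrt k}.$$
Hence $\mathbb E(a-s_i)^+\le a^2/\sqrt k$ for every integer $a\ge0$. Since $\sum_iM_i=M$, the expected loss is at most $q^2M^2/\sqrt k$. ∎

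### A.3 Proof of Theorem 1

Apply Lemma 1 to a formula. For $k\ge16M^4$, take
$$q=\Big\lfloor\frac{\sqrt k}{4M^2}\Big\rfloor\ge\frac{\sqrt k}{8M^2}.$$
The instance has size polynomial in $M$ and $k$. By Lemma 2, a true formula gives $\mathrm{DP}(\mathcal H)\ge B-q/4$, and a false formula gives $\mathrm{DP}(\mathcal H)\le B-q/2$.

The total reward never exceeds $4Mk$. Hence a loss
$$\varepsilon\le\frac1{256M^3\sqrt k}\tag{2}$$
costs at most $q/8$. Any number between $(1-\varepsilon)\mathrm{DP}(\mathcal H)$ and $\mathrm{DP}(\mathcal H)$ is then at least $B-3q/8$ for a true formula, and at most $B-q/2$ for a false one.

The expected reward of an online algorithm with loss $\varepsilon$ is such a number. By Chebyshev's inequality, $O(M^2k^2)$ simulated runs estimate it within $q/20$ with probability at least $2/3$. This decides the formula. It remains to choose $k$.

(i) The loss $k^{-1/2-\delta}$ satisfies (2) once $k\ge(256M^3)^{1/\delta}$. So $k$ can be polynomial in $M$. Deciding quantified Boolean formulas is PSPACE-complete, and both statements follow.

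(ii) A 3-SAT formula on $n$ variables has $O(n^3)$ distinct clauses. Quantifying its variables existentially gives $M\le n^a$ for an absolute constant $a$ and all large $n$. Take $k=2^{\lceil\sqrt n\rceil}$ and $C=6a+1$. For large $n$ we have $k\ge16M^4$ and $(\log_2k)^C\ge256M^3$, so (2) holds. A polynomial-time algorithm would then decide 3-SAT in time $2^{O(\sqrt n)}$.

(iii) Apply the choice of $k$ from (i) to 3-SAT. Then $|\mathcal H|$ is polynomial in $n$, and $k\le n^{a'}$ for a constant $a'$ depending on $\delta$. With $c=1/(2a')$, we would decide 3-SAT in time $2^{O(\sqrt n\log n)}$. ∎

## B. Proofs in Section 4

### B.1 Proof of Lemma 3

The definition of $u_t$ gives $\rho_{tj}\le w_jd_{tj}$. The last query with a backup at $j$ has size at most 1, and so do all earlier ones together. Their total size is therefore at most 2.

By complementary slackness, $x^\circ_{tj}>0$ implies $r_{tj}=u_t+w_jd_{tj}\ge u_t$. It also shows that $u_t>0$ implies $\sum_jx^\circ_{tj}=1$.

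The total size of the earlier queries routed to $j$ has mean at most $1/k$. It is independent of query $t$ and of its routing. By Markov's inequality, given any realization of query $t$ and any resource to which it is routed, it has a backup with probability at least $1-1/k$. This proves the displayed inequality.

Let $\mathrm{LP}$ be the value of (1). Serving every query at its backup is a feasible online policy that earns at least $(1-1/k)\mathrm{LP}$. So $\mathrm{LP}\le2\,\mathrm{DP}(\mathcal H)$. Strong duality gives $\mathrm{LP}=W/k+\sum_t\mathbb E[u_t]$, and thus $W\le2k\,\mathrm{DP}(\mathcal H)$. ∎

### B.2 Proof of Lemma 4

Let $\mathcal F_t$ be generated by the queries and all random choices of Algorithm 1 up to time $t$. Write
$$\langle g,x\rangle=\mathbb E\sum_{t,j}g_{tj}x_{tj},\qquad Y(x)=\sum_jw_j\,\mathbb E[y_j(x)^2].$$
Fix a pass $n$ and abbreviate $x=x^n$ and $z=z^n$. Define
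$$g_{tj}=\rho_{tj}-w_jd_{tj}\,\mathbb E[\varphi'(y_j(x))\mid\mathcal F_t],\qquad\hat g_{tj}=\rho_{tj}-w_jd_{tj}\hat\pi_{tj}.$$

The function $\varphi$ is convex, and $\varphi'$ is 1-Lipschitz. For any policy $x'$ adapted to $(\mathcal F_t)$, the quantity $d_{tj}(x'_{tj}-x_{tj})$ is $\mathcal F_t$-measurable. The tower property therefore gives
$$0\ \le\ \Phi(x)+\langle g,x'-x\rangle-\Phi(x')\ \le\ \frac12\sum_jw_j\,\mathbb E\big[(y_j(x')-y_j(x))^2\big].\tag{3}$$

**Sampling error.** The law of $y_j(x)$ given $\mathcal F_t$ depends only on the state of passes $0,\dots,n-1$ at time $t$. Step 1 draws $S$ independent samples from this law. Since $0\le\varphi'\le1$, we have $\mathbb E|\hat g_{tj}-g_{tj}|\le w_j/\sqrt S$. Thus
$$|\langle\hat g-g,z-x^*\rangle|\le\frac{TW}{\sqrt S}=\frac W{k^2}.\tag{4}$$

**One pass.** At each time $t$, the score of $z_t$ is at least that of $x_t^*$. Summing over $t$ shows that, on every sample path,
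$$\sum_{t,j}\hat g_{tj}(z_{tj}-x^*_{tj})\ge4\eta\sum_jw_j\sum_td_{tj}\,y_j^{t-1}(z_{tj}-x^*_{tj}).$$
Write $y_j=y_j(z)$. The load grows in increments of at most 1, so $\sum_td_{tj}y_j^{t-1}z_{tj}\ge(y_j^2-y_j)/2$. Also, $\sum_td_{tj}y_j^{t-1}x^*_{tj}\le\kappa y_j$. As $2\kappa+1\le2k$, the right-hand side is at least
$$\eta\sum_jw_j(2y_j^2-4ky_j)\ \ge\ \eta\sum_jw_j(y_j^2-4k^2).$$
Take expectations, and use (4) and $\eta\le k^{-4}$. This gives
$$\langle g,z-x^*\rangle\ge\eta Y(z)-5W/k^2.\tag{5}$$

The left inequality of (3) gives $\langle g,x^*-x\rangle\ge\Phi(x^*)-\Phi(x)$. The right inequality, with $x'=x+\eta(z-x)$ and $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, gives
$$\Phi(x^{n+1})-\Phi(x)\ge\eta\langle g,z-x\rangle-\frac{\eta^2}2\big(Y(z)+Y(x)\big).$$
Combining these two bounds with (5),
$$\frac{\Phi(x^{n+1})-\Phi(x^n)}\eta\ \ge\ \Phi(x^*)-\Phi(x^n)+\frac\eta2\big(Y(z^n)-Y(x^n)\big)-\frac{5W}{k^2}.\tag{6}$$

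**Summing the passes.** Since $Y$ is convex, $\eta(Y(z^n)-Y(x^n))\ge Y(x^{n+1})-Y(x^n)$. As $Y(x^0)=0$, the terms of (6) involving $Y$ have a nonnegative sum over $n$.

We have $\Phi(x^0)=0$. We also have $\Phi(x^N)\le kW$, because $\rho_{tj}\le w_jd_{tj}$ and $\varphi(y)\ge y-\kappa-\frac12$. Averaging (6) over $n$ and using the concavity of $\Phi$,
$$\Phi(\bar x)\ge\frac1N\sum_{n<N}\Phi(x^n)\ge\Phi(x^*)-\frac{kW}{\eta N}-\frac{5W}{k^2}\ge\Phi(x^*)-\frac{6W}{k^2}.$$
The policy $x^*$ pays no penalty, so this is the claimed bound.

**Running time.** Let $\tau_n$ bound the time needed to run passes $0,\dots,n-1$ over the horizon. Then $\tau_{n+1}\le(TS+1)\tau_n+\mathrm{poly}(k,|\mathcal H|)$, so $\tau_N=(k|\mathcal H|)^{O(k^7)}$. Every entry of $\bar x$ is a multiple of $\eta^N/N$, which is a power of two with exponent $-O(k^7\log k)$. ∎

### B.3 Proof of Lemma 5

We first balance signs, using the coupled walks credited in Section 2.3.

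**Claim 2.** *For any fixed sequence $v_1,v_2,\dots$ of finitely many vectors in $\mathbb R^m$ of Euclidean norm at most 1, one can choose signs $\sigma_s\in\{-1,1\}$ online, in $O(m)$ operations each, such that $\mathbb E[\sigma_s]=0$ and every coordinate $D$ of $\sum_s\sigma_sv_s$ satisfies $\mathbb E[e^{\theta D}]\le e^{18\theta^2}$ for all real $\theta$.*

*Proof.* Let $f$ be the standard Gaussian density on $\mathbb R^m$, and draw $Z_1,Z_2,Z_3$ from it. When a vector $v$ arrives, put
$$p_i^\pm=\frac13\min\Big\{1,\frac{f(Z_i\pm v)}{f(Z_i)}\Big\},\qquad p_i=p_i^++p_i^-.$$
We replace $Z_i$ by $Z_i+\zeta_iv$. Given the past, $\zeta_i$ equals $\pm1$ with probability $p_i^\pm$ and is 0 otherwise.

This is a Metropolis step. So each $Z_i$ remains standard Gaussian, however the three steps are coupled. The symmetry $Z_i\mapsto-Z_i$ gives $\mathbb E[\zeta_i]=0$.

The two density ratios have product $e^{-\|v\|^2}\ge1/e$. Either one of them is at least 1, or both are below 1 and their sum is at least $2/\sqrt e>1$. Hence $1/3\le p_i\le2/3$.

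We now couple the steps so that $\sigma=\zeta_1+\zeta_2+\zeta_3$ is always $\pm1$. Let $\lambda=(p_1+p_2+p_3-1)/2$. The bounds on $p_i$ give $0\le\lambda\le\min_ip_i$. Since $\sum_ip_i^+$ and $\sum_ip_i^-$ are each at most 1, each is also at least $2\lambda$.

The three intervals
$$\big[\lambda-\min\{\lambda,p_i^-\},\ \min\{\lambda,p_i^+\}\big]$$
are nonempty because $\lambda\le p_i$. Their left endpoints sum to at most $2\lambda$, and their right endpoints sum to at least $\lambda$. So we can pick a point $a_i$ in each, with $\lambda\le a_1+a_2+a_3\le2\lambda$. The coupling has two cases.

- With probability $\lambda$, all three walks move. Lay arcs of lengths $a_1,a_2,a_3$ end to end on a circle of length $\lambda$, and draw a uniform point. Set $\zeta_i=1$ if the point lies in arc $i$, and $\zeta_i=-1$ otherwise. The point lies in one or two arcs, so $\sigma=\pm1$.
- Otherwise exactly one walk moves. Walk $i$ alone moves by $+1$ with probability $p_i^+-a_i$, and by $-1$ with probability $p_i^--(\lambda-a_i)$. These six unconditional probabilities are nonnegative and sum to $1-\lambda$.

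Each $\zeta_i$ has the required law. Finally, $\sum_s\sigma_sv_s$ is the total displacement of the three walks. Each coordinate is therefore a sum of six standard Gaussian variables. Hölder's inequality gives $\mathbb E[e^{\theta D}]\le e^{(6\theta)^2/2}$. ∎

We now prove the lemma. Add a coordinate 0 for rejection, with $d_{t0}=0$, so that the entries of $x_t$ sum to 1. We round $x_t$ through levels $i=h,h-1,\dots,1$. Each level uses its own independent copy of Claim 2 over the whole horizon.

On entering level $i$, all entries are multiples of $2^{-i}$. They sum to 1, so an even number of them are odd multiples. Pair these entries by a fixed rule.

For a pair $(j,j')$, give the vector $(d_{tj}\mathbf e_j-d_{tj'}\mathbf e_{j'})/\sqrt2$ to the level's copy of Claim 2, which returns a sign $\sigma$. Add $\sigma2^{-i}$ to entry $j$ and subtract it from entry $j'$. The entries remain nonnegative, keep their sum, and become multiples of $2^{-(i-1)}$. After level 1 they form an indicator vector, which defines $X_t$.

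Conditional on the randomness of levels $h,\dots,i+1$, the whole input of level $i$ is fixed. So Claim 2 applies to it. All signs have mean zero, and hence $\mathbb E[X_t]=x_t$.

The change in the load of $j$ is $\Delta_j=\sum_i2^{-i}\sqrt2\,D_{ij}$, where $D_{ij}$ is coordinate $j$ of the signed sum at level $i$. Since $\sum_i2^{-i}\le1$, convexity gives $\mathbb E[e^{\theta\Delta_j}]\le e^{36\theta^2}$. Markov's inequality with $\theta=z/72$ completes the proof. ∎

### B.4 Proof of Theorem 2

Let $X^*$ be a deterministic optimal online policy. Put
$$U=\sum_t\mathbb E[u_t],\qquad V=\sum_{t,j}\mathbb E[\rho_{tj}X^*_{tj}].$$
Since $r_{tj}\le u_t+\rho_{tj}$, we have $\mathrm{DP}(\mathcal H)\le U+V$. Lemma 4 with $x^*=(\kappa/k)X^*$ gives
$$\Phi(\bar x)\ge\frac\kappa kV-\frac{6W}{k^2}.$$

Apply Lemma 5 conditionally on the queries and on $\bar x$. The proposals have expected net reward $\sum_{t,j}\mathbb E[\rho_{tj}\bar x_{tj}]$. The total size proposed to $j$ is $y_j(\bar x)+\Delta_j$, where
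$$\mathbb E(\Delta_j-\beta)^+\le\int_\beta^\infty e^{-z^2/144}\,dz\le\frac{72}\beta e^{-\beta^2/144}\le\frac6{k^2}.$$

If Step 2 of Algorithm 2 ever refuses a proposal to $j$ for lack of room, it has already served more than $k-3$ there. Since $k-3=\kappa+1+\beta$, the total size refused at $j$ for lack of room is at most
$$\big(y_j(\bar x)+\Delta_j-(k-3)\big)^+\le\varphi(y_j(\bar x))+(\Delta_j-\beta)^+.$$
Each unit of refused size carries net reward at most $w_j$. The expected net reward collected in Step 2 is therefore at least $\Phi(\bar x)-6W/k^2$.

A query served in Step 2 earns $\rho_{tj}+u_t$. Any other query with a backup earns at least $u_t$. By Lemma 3, the expected total reward is at least
$$\Big(1-\frac1k\Big)U+\frac\kappa kV-\frac{12W}{k^2}\ \ge\ \frac{\kappa-24}k\,\mathrm{DP}(\mathcal H).$$
Substituting $\kappa=k-4-17\sqrt{\ln k}$ gives the guarantee. The running time follows from Lemmas 4 and 5. ∎

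### B.5 Proof of Theorem 3

We use the following result of Feige (1998). Consider formulas in which each clause has three distinct variables and each variable lies in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses. We may take $\varepsilon_0$ to be a power of two.

Given such a formula with $n$ variables and $5n/3$ clauses, create a resource with $k$ units for each of the $2n$ literals. Let $p=\varepsilon_0/8$. Queries arrive in three stages.

1. Each resource receives $k-1$ queries compatible only with it.
2. Each variable has one query compatible with its two literals.
3. Each clause has one query. With probability $p$ it is *active* and compatible with the clause's literals. Otherwise it is compatible with nothing.

By Claim 1, some optimal policy serves all $B'=2n(k-1)+n$ queries of the first two stages. This leaves one unit at exactly one literal of each variable, which defines a truth assignment. Only clauses satisfied by that assignment can be served. If every assignment violates an $\varepsilon_0$ fraction of the clauses, then
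$$\mathrm{DP}(\mathcal H)\le B'+\tfrac{5n}3\,p\,(1-\varepsilon_0).$$

If the formula is satisfiable, leave the units at the true literals of a satisfying assignment, and designate one true literal in each clause. An active clause is served there unless one of the at most four other clauses containing that literal is active. Thus
$$\mathrm{DP}(\mathcal H)\ge B'+\tfrac{5n}3\,p\,(1-4p).$$

The two bounds differ by $5\varepsilon_0^2n/48$, and the total reward never exceeds $2nk$. With $c=\varepsilon_0^2/40$, a loss of $c/k$ costs at most $\varepsilon_0^2n/20$, which is less than half of that difference. This proves NP-hardness. The statement about online algorithms follows by simulation, as in Appendix A.3. ∎
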